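# Permissive Equilibria with Binary Penalty Bounds, from Reachability to Muller Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-strategy proposes a set of moves after each history, and its owner pays a penalty for the edges he blocks. A profile of multi-strategies is a permissive Nash (or subgame perfect) equilibrium if every way of resolving its choices gives such an equilibrium. For multiplayer reachability games on finite graphs, Goeminne and Monmege proved that the existence of a permissive equilibrium with bounded penalties is in PSPACE when the bounds are written in unary. They left the binary case open. We prove that the binary problem is PSPACE-complete, already for two players. Our upper bound also allows finite bounds on the retaliation penalties of Nash equilibria. It holds for all objectives given by a Boolean circuit over the sets of vertices visited at least once and infinitely often, including parity and Muller objectives. For reachability, we also give polynomial-time algorithms for one player, and for any fixed number of players when the bounds or the edge weights are in unary.

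## 1 Introduction

Reactive synthesis builds a system from its specification by solving a game on a graph. When the system has several components with their own goals, the game has several players, and one looks for a *Nash equilibrium* (NE) or a *subgame perfect equilibrium* (SPE).

An equilibrium prescribes a single move in each situation, so it gives no guidance when that move is unavailable. A *multi-strategy* leaves several moves open. Its permissiveness can be measured by charging a *penalty* for each edge it blocks.

Goeminne and Monmege [10] introduced *permissive equilibria*: profiles of multi-strategies all of whose consistent strategy profiles are equilibria. They distinguish the *main* penalty, paid when nobody deviates, from the *retaliation* penalty, paid after a deviation. They ask whether some permissive equilibrium keeps these penalties below given thresholds, possibly while making given players win in one outcome or in all outcomes.

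Their main theorems place these problems in PSPACE under three restrictions. The thresholds are in unary, the objectives are reachability objectives, and for NEs the retaliation penalties are unconstrained. They ask whether the unary encoding can be avoided, and they propose parity and other ω-regular objectives as a further direction.

**Related works.** In zero-sum games, permissiveness was studied through inclusion of behaviours in [1], and through penalties in [2, 3]. The work closest to our treatment of binary numbers is that of Brihaye and Goeminne [6]. They show that reaching a target within a vector of cost bounds is PSPACE-complete in zero-sum games, and they apply such games to multi-strategies. By removing cycles, they bound the time needed to reach the target independently of the weights. Our Lemma 7 is a counterpart of this idea for plays that need not reach any target.

Without permissiveness, the existence of an SPE with constraints on the gains is PSPACE-complete for reachability objectives [5] and NP-complete for parity objectives [4]. Zero-sum games in which a Prover defends an SPE against a Challenger go back to Meunier's thesis. They are developed in [7], which proves EXPTIME-completeness for preferences given by automata. We adapt this device to multi-strategies and penalties. To solve the resulting game we use the recursion of McNaughton [13] and Zielonka [14], in a fixpoint form close to that of Hausmann, Lehaut and Piterman [11].

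**Contribution.** We remove the three restrictions together. For NEs and SPEs, the problems of [10] are in PSPACE with binary weights and thresholds, with arbitrary retaliation thresholds, and with objectives given by circuits over the vertices visited at least once and infinitely often (Theorem 10).

For reachability games we also prove matching lower bounds (Theorem 13) and identify polynomial cases (Theorem 12). The following table holds for both NEs and SPEs.

| Number of players | Thresholds or weights in unary | Both in binary |
|---|---|---|
| one | in P | in P |
| fixed, at least two | in P | PSPACE-complete |
| part of the input | PSPACE-complete | PSPACE-complete |

Finally, the problem is EXPTIME-hard for shortest-path objectives with binary lengths (Proposition 14). So Theorem 10 does not extend to them unless PSPACE = EXPTIME.

The upper bound faces two difficulties. A binary penalty counter can change exponentially many times. Moreover, a player may profit from deviating infinitely often, and each deviation resets the counters. We cut plays at the deviations and show that polynomially many counter changes suffice between two cuts. Once the set of visited vertices is fixed, a cut can lead to only polynomially many configurations, and we compute a nested fixpoint over those.

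The proofs of Lemma 6 and Theorem 12 are given in the appendix.

## 2 Multiplayer games with Boolean objectives

A *game* consists of a set $N=\{1,\dots,n\}$ of players, a finite directed graph $(V,E)$, a partition $(V_i)_{i\in N}$ of $V$, an initial vertex $v_0$, and an objective for each player. Each vertex $v$ has a non-empty set $\mathrm{Succ}(v)$ of successors. A *play* is an infinite path from $v_0$, and a *history* is a non-empty finite prefix of a play. The last vertex of a history $h$ is $\mathrm{Last}(h)$. Every history is considered to extend itself.

For a play $\rho$, let $\mathrm{Occ}(\rho)$ and $\mathrm{Inf}(\rho)$ be the sets of vertices it visits at least once and infinitely often. The objective of player $i$ is a function $\varphi_i\colon 2^V\times 2^V\to\{0,1\}$, given by a Boolean circuit with $2|V|$ inputs. Player $i$ *wins* $\rho$ if $\varphi_i(\mathrm{Occ}(\rho),\mathrm{Inf}(\rho))=1$, and *loses* it otherwise.

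Reachability, safety, Büchi, co-Büchi, parity, Rabin, Streett, Muller and Emerson–Lei objectives, and their Boolean combinations, translate to such circuits in polynomial time. In a *reachability game*, each player $i$ has a target set $F_i$ and wins exactly the plays that visit it.

A *strategy* of player $i$ chooses a successor after each history ending in $V_i$. A profile $\sigma$ of strategies, one per player, extends each history $h$ to a unique play, its *outcome from $h$*. The profile is an *NE from $h$* if no player who loses this outcome can obtain a winning outcome from $h$ by changing only his own strategy. It is an *NE* if it is an NE from $v_0$, and an *SPE* if it is an NE from every history.

## 3 Permissiveness and penalties

The notions of this section come from [10]. We write a profile of multi-strategies as a single map $\Theta$ that assigns to each history $h$ a non-empty set $\Theta(h)\subseteq\mathrm{Succ}(\mathrm{Last}(h))$. The step from $h$ to $hu$ is *allowed* if $u\in\Theta(h)$, and *blocked* otherwise. A strategy profile is *consistent* with $\Theta$ if it chooses an allowed step after every history. We call $\Theta$ a *permissive NE* (resp. *permissive SPE*) if all consistent profiles are NEs (resp. SPEs).

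We use three sets associated with $\Theta$.

- The *main tree* $\mathcal T_\Theta$ consists of the histories that contain only allowed steps.
- $\mathrm{Out}(h)$ consists of the plays that extend $h$ by allowed steps only.
- $\mathrm{Dev}_i(h)$ consists of the plays extending $h$ in which every blocked step after $h$ leaves a vertex of $V_i$.

Note that $\emptyset\ne\mathrm{Out}(h)\subseteq\mathrm{Dev}_i(h)$. The plays of $\mathrm{Out}(v_0)$ are the *outcomes* of $\Theta$.

Edges carry weights $w\colon E\to\mathbb N$, whose sum is denoted by $w(E)$. Allowing exactly the set $A$ at a vertex $v$ costs its owner
$$\mathrm{cost}(v,A)=\sum_{u\in\mathrm{Succ}(v)\setminus A}w(v,u).$$

**Definition 1 (Penalties).** For a history $h$, let
$$\mathrm{Pen}_i(\Theta,h)=\sup_{\rho\in\mathrm{Out}(h)}\ \sum_g \mathrm{cost}(\mathrm{Last}(g),\Theta(g)),$$
where $g$ ranges over the prefixes of $\rho$ that extend $h$ and end in $V_i$. The *main penalty* of player $i$ is $\mathrm{Pen}_i(\Theta,v_0)$. His *retaliation penalty* is $\sup_{h\notin\mathcal T_\Theta}\mathrm{Pen}_i(\Theta,h)$, with $\sup\emptyset=0$.

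In [10], the last supremum is restricted to histories ending in $V_i$. The value is the same, since player $i$ pays nothing until one of his vertices is reached.

The profile $\Theta$ is *strongly winning* for a set of players if every outcome is won by all of them. It is *weakly winning* for the set if some outcome is won by all of them.

**Problem 1 (Permissive equilibrium problem).** The input is a game with weights, thresholds $m,r\in(\mathbb N\cup\{\infty\})^N$, and sets $\mathrm{Win}^{\mathrm s},\mathrm{Win}^{\mathrm w}\subseteq N$. Is there a permissive equilibrium such that

1. each player $i$ has main penalty at most $m_i$ and retaliation penalty at most $r_i$, and
2. it is strongly winning for $\mathrm{Win}^{\mathrm s}$ and weakly winning for $\mathrm{Win}^{\mathrm w}$?

There is one version for NEs and one for SPEs. The three problems of [10] are the cases where $\mathrm{Win}^{\mathrm s}$, $\mathrm{Win}^{\mathrm w}$ or both are empty. Numbers are in binary unless stated otherwise.

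**Example 2.** Retaliation thresholds matter even for NEs. Consider a reachability game with unit weights and absorbing targets $F_1=\{f_1\}$ and $F_2=\{f_2\}$. Player 1 owns $v_0$ and $u'$, which both have successors $u$ and $f_2$. Player 2 owns $u$, whose successors are $u'$ and $f_1$. Let $m=(1,0)$, $\mathrm{Win}^{\mathrm s}=\{2\}$ and $\mathrm{Win}^{\mathrm w}=\emptyset$.

These constraints force $v_0f_2^\omega$ to be the only outcome. To deter player 1, player 2 must then block the edge to $f_1$ at every visit to $u$. If player 1 always blocks $(u',u)$, we get a solution for $r=(1,1)$. If $r_1=0$, he must allow that edge, and the retaliation penalty of player 2 is infinite. The cost of a punishment thus depends on the multi-strategy of the punished player.

## 4 Characterizations of permissive equilibria

We first give a condition on histories that covers both kinds of equilibria. We then turn it into a zero-sum game.

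### 4.1 Characterization by stable histories

The next definition plays the role of the resistance to internal and external deviations in [10]. It uses the sets $\mathrm{Dev}_i$, and so it also accounts for infinitely many deviations.

**Definition 3.** A history $h$ ending in $V_i$ is *stable* for $\Theta$ if one of the following holds.

- **(win)** Player $i$ wins every play of $\mathrm{Out}(h)$.
- **(lose)** Player $i$ loses every play of $\mathrm{Dev}_i(h)$.
- **(single)** $\Theta(h)$ is a singleton $\{a\}$, and player $i$ loses every play of $\mathrm{Dev}_i(hu)$ for every successor $u\neq a$.

**Theorem 4.** *A profile $\Theta$ is a permissive NE if and only if every history of $\mathcal T_\Theta$ is stable. It is a permissive SPE if and only if every history is stable.*

*Proof.* Let $h$ end in $V_i$. A *conflict* at $h$ is a pair of plays $\rho\in\mathrm{Out}(h)$ and $\rho'\in\mathrm{Dev}_i(h)$, with longest common prefix $h$, such that $i$ loses $\rho$ and wins $\rho'$.

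We first show that $h$ is stable exactly when it has no conflict. Each of the three conditions clearly excludes a conflict. Conversely, suppose that there is no conflict and that (win) fails. Then $i$ loses some play of $\mathrm{Out}(ha)$ with $a\in\Theta(h)$. Hence he loses all of $\mathrm{Dev}_i(hu)$ for every successor $u\ne a$. If $\Theta(h)=\{a\}$, this is (single). Otherwise take $u\in\Theta(h)\setminus\{a\}$. The plays of $\mathrm{Out}(hu)$ are lost by $i$, so the absence of conflicts shows that he also loses all of $\mathrm{Dev}_i(ha)$. Thus (lose) holds.

Now fix a history $g$. We claim that some consistent profile is not an NE from $g$ if and only if there is a conflict at a history $h$ that extends $g$ by allowed steps.

Suppose that a consistent profile has outcome $\rho$ from $g$, and that player $i$ has a profitable deviation with outcome $\rho'$. The longest common prefix $h$ of these plays ends in $V_i$ and extends $g$ by allowed steps. The pair $(\rho,\rho')$ is a conflict at $h$.

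Conversely, take such a conflict. Let $\sigma$ follow $\rho$ at the prefixes of $\rho$ that extend $g$. Let it follow $\rho'$ at the prefixes of $\rho'$ that strictly extend $h$ and end outside $V_i$. These two sets of histories are disjoint, and all the prescribed steps are allowed. So $\sigma$ can be completed into a consistent profile. Its outcome from $g$ is $\rho$, and player $i$ can obtain $\rho'$ by deviating.

The theorem follows by applying the claim to $g=v_0$ for NEs, and to every $g$ for SPEs. ∎

### 4.2 Characterization by a zero-sum game

In the *certification game*, Prover (she) describes $\Theta$ one history at a time and says why each history is stable. Challenger (he) chooses which history to inspect next. A *configuration* is a tuple $(v,O,C,W,L,s,p)$ with the following components.

- $v$ is the current vertex.
- $O$ is the set of vertices visited so far, and $C$ is the set of those visited since the last blocked step. Thus $v\in C\subseteq O$.
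- $W,L\subseteq N$ are the players who, by Prover's promises, must win and must lose.
- $s\in\{0,1,2\}$ is the *phase*. It is 2 on the outcome that witnesses weak winning, 1 elsewhere in the main tree, and 0 outside the main tree.
- $p\in(\mathbb N\cup\{\infty\})^N$ is the remaining *budget*. Its finite entries never exceed the largest finite threshold.

The initial configuration is $x_0=(v_0,\{v_0\},\{v_0\},\mathrm{Win}^{\mathrm s},\emptyset,2,m)$.

At a configuration with $v\in V_i$, Prover plays an *action* $(A,a,t)$, where $a\in A\subseteq\mathrm{Succ}(v)$ and $\mathrm{cost}(v,A)\le p_i$. The *type* $t$ is win, lose or single, and the type single requires $A=\{a\}$. In the version for NEs, a fourth type, free, is available when $s=0$. Some action is always available, since $\mathrm{cost}(v,\mathrm{Succ}(v))=0$.

Challenger answers with any $u\in\mathrm{Succ}(v)$. There are two kinds of moves.

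- If $u\in A$, the move is a *continuation*. The vertex becomes $u$, which is added to $O$ and $C$. Player $i$ is added to $W$ if $t=\text{win}$, and to $L$ if $t=\text{lose}$. The phase drops from 2 to 1 if $s=2$ and $u\ne a$, and is otherwise unchanged. The entry $p_i$ decreases by $\mathrm{cost}(v,A)$, an infinite entry staying infinite.
- If $u\notin A$, the move is a *restart*. It leads to $(u,O\cup\{u\},\{u\},\emptyset,L',0,r)$. Here $L'=\{i\}$ if $i\in L$ or $t\in\{\text{lose},\text{single}\}$, and $L'=\emptyset$ otherwise.

For an infinite play, let $O_\infty$ be the limit of $O$, and let $S$ be the set of vertices visited infinitely often. Prover wins if the following hold.

- **(P1)** $\varphi_i(O_\infty,S)=1$ for every $i$ that belongs to $W$ from some point on.
- **(P2)** $\varphi_i(O_\infty,S)=0$ for every $i$ that belongs to $L$ from some point on.
- **(P3)** If $s=2$ from some point on, then $\varphi_i(O_\infty,S)=1$ for all $i\in\mathrm{Win}^{\mathrm w}$.

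This condition is *prefix-independent*: deleting finitely many initial configurations does not affect it. In particular, after any finite play that follows a winning strategy, the remainder of that strategy is winning from the configuration reached.

**Theorem 5.** *For NEs and for SPEs, an instance of Problem 1 is positive if and only if Prover wins the corresponding certification game from $x_0$.*

*Proof.* Once a strategy of Prover is fixed, each history $h$ can be read as a sequence of answers of Challenger. It thus determines a configuration, with components $W(h)$, $L(h)$, $p(h)$ and so on, and the action played there. Both directions rely on the following property:

(∗) each $i\in W(h)$ wins every play of $\mathrm{Out}(h)$, and each $i\in L(h)$ loses every play of $\mathrm{Dev}_i(h)$.

Suppose that Prover has a winning strategy, and let $\Theta(h)$ be the set $A$ she plays at $h$. Continuations are then the allowed steps, and the phase is 0 exactly outside $\mathcal T_\Theta$. A member of $W(h)$ stays in $W$ along every play of $\mathrm{Out}(h)$. A member $i$ of $L(h)$ stays in $L$ along every play of $\mathrm{Dev}_i(h)$. So (P1) and (P2) give (∗).

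If the type played at $h$ is win, lose or single, then (∗), applied to the histories $hu$, gives the condition of the same name in Definition 3. By Theorem 4, $\Theta$ is a permissive equilibrium. It is strongly winning for $\mathrm{Win}^{\mathrm s}$ by (∗) at $v_0$. It is weakly winning for $\mathrm{Win}^{\mathrm w}$ by (P3), applied to the play in which Challenger always answers $a$. Finally, budgets stay non-negative, so $\mathrm{Pen}_i(\Theta,h)\le p_i(h)$. Since $p(v_0)=m$ and $p(h)\le r$ outside $\mathcal T_\Theta$, the thresholds are met.

Conversely, let $\Theta$ be a solution, and let $\pi$ be an outcome won by all of $\mathrm{Win}^{\mathrm w}$. At $h$, Prover plays $A=\Theta(h)$. She takes for $a$ the next vertex of $\pi$ if $h$ is a prefix of $\pi$, and any element of $A$ otherwise. She uses the type free when it is available. Otherwise $h$ is stable by Theorem 4, and she names a condition that holds at $h$. The penalty bounds ensure that these actions respect the budget.

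Property (∗) follows by induction on $h$. It holds at $v_0$ because $\Theta$ is strongly winning, and each new promise is justified by the condition named. Inherited promises remain valid for two reasons. First, $\mathrm{Out}(hu)\subseteq\mathrm{Out}(h)$ for an allowed step. Second, $\mathrm{Dev}_i(hu)\subseteq\mathrm{Dev}_i(h)$ for a step that is allowed or leaves a vertex of $V_i$.

Consider a play that follows this strategy, with sequence of vertices $\rho$. If $i$ belongs to $W$ from $h$ on, then no restart occurs after $h$, and $\rho\in\mathrm{Out}(h)$. If $i$ belongs to $L$ from $h$ on, then every later restart leaves a vertex of $V_i$, and $\rho\in\mathrm{Dev}_i(h)$. If the phase stays 2, then $\rho=\pi$. Hence (P1)–(P3) hold. ∎

## 5 Computation of permissive equilibria

The certification game has exponentially many configurations. We solve it by two nested applications of one tool: first between restarts, and then across restarts.

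### 5.1 Offer games

An *offer game* has finite sets $Q$ of states and $\Gamma$ of colours, and a family $\mathcal F\subseteq 2^\Gamma$. A *result* is a pair $(D,q)$ with $\emptyset\ne D\subseteq\Gamma$ and $q\in Q$. Each state has a family of *offers*, which are sets of results.

In each round, Prover picks an offer of the current state, and loses if there is none. Challenger then picks a result $(D,q)$ in the offer, and loses if the offer is empty. The next round starts in $q$. Prover wins an infinite play if the set of colours that occur in infinitely many rounds belongs to $\mathcal F$.

For a set $Z$ of results, let $\mathrm{Pre}(Z)$ be the set of states that have an offer included in $Z$. The next lemma is the McNaughton–Zielonka recursion [13, 14, 11], arranged so that offers never have to be written down.

**Lemma 6.** *Prover's winning region in an offer game can be computed in space polynomial in $|Q|+|\Gamma|$, given subroutines for the tests "$D\in\mathcal F$" and "$q\in\mathrm{Pre}(Z)$". Each set $Z$ passed to the second subroutine has a description of polynomial size, from which membership in $Z$ is decidable in polynomial time.*

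### 5.2 Playing between two restarts

Let $\mathcal L=\{\emptyset\}\cup\{\{i\}\mid i\in N\}$. For $O\subseteq V$, the set of *restart configurations* over $O$ is
$$R_O=\{(u,O,\{u\},\emptyset,L,0,r)\mid u\in O,\ L\in\mathcal L\}.$$
It has at most $|V|(n+1)$ elements.

An *exit* is a pair $(C,y)$, where $C\subseteq V$ and $y$ is a restart configuration. A restart that leads to $y$ from a configuration with third component $C$ produces the exit $(C,y)$.

Let $x$ be a configuration and $Z$ a set of exits. The *segment game* $\mathrm{Seg}(x,Z)$ is the certification game started in $x$ and stopped at the first restart. If it stops, Prover wins exactly when the exit belongs to $Z$. Infinite plays are judged by (P1)–(P3).

A *payment* is a continuation that changes the budget. In a segment game, the sets $O,C,W,L$ only grow and $s$ only decreases. So the tuple $(O,C,W,L,s)$ changes at most $2(|V|-1)+2n+2=2|V|+2n$ times. We set
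$$K=|V|\,(2|V|+2n+1),$$
a number that depends neither on the weights nor on the thresholds.

**Lemma 7.** *If Prover wins $\mathrm{Seg}(x,Z)$, then she has a winning strategy under which every play contains at most $K$ payments.*

*Proof.* Write a configuration as $(\xi,p)$, where the *shape* $\xi$ collects all components except the budget. The budget only determines which actions are available. It has no other effect on shapes, exits or the winner.

We compare budgets componentwise, and only when they have the same infinite entries. Call $(\xi,q)$ *tight* if $q$ is minimal among the budgets for which Prover wins $\mathrm{Seg}((\xi,q),Z)$.

While the real configuration is $(\xi,p)$, Prover maintains a fictitious budget $q\le p$ such that $(\xi,q)$ is tight. She chooses such a $q$ at the start and follows a winning strategy from $(\xi,q)$. After a continuation, the fictitious play is in a winning configuration $(\xi',q')$. If this configuration is tight, she keeps her current strategy. Otherwise she lowers $q'$ to make it tight, and switches to a winning strategy from the new configuration. All her actions are available in the real game, because $q\le p$.

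The fictitious budget never increases, and each switch decreases the sum of its finite entries. There are therefore finitely many switches in any play. After the last one, the play follows a single winning strategy, so Prover wins by prefix-independence.

Each payment strictly decreases the fictitious budget. If two payments started from the same shape $\xi$, we would have tight configurations $(\xi,q)$ and $(\xi,q')$ with $q'<q$, which is impossible. A play contains at most $K$ distinct shapes, and hence at most $K$ payments. ∎

**Proposition 8.** *The winner of $\mathrm{Seg}(x,Z)$ can be decided in polynomial space, given a subroutine for membership in $Z$.*

*Proof.* Let $\mathrm{Seg}_k(x,Z)$ be the variant in which Prover also loses as soon as a $(k+1)$-th payment occurs. By Lemma 7, it suffices to solve $\mathrm{Seg}_K(x,Z)$.

Write a configuration as $(v,\lambda)$, where $\lambda=(O,C,W,L,s,p)$. Let $\mathrm{Solve}(\lambda,k)$ be the set of $v\in C$ such that Prover wins $\mathrm{Seg}_k((v,\lambda),Z)$, and let $\mathrm{Solve}(\lambda,-1)=\emptyset$. We compute these sets recursively.

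An answer to an action is *internal* if it is a continuation that leaves $\lambda$ unchanged. In particular, an internal answer is not a payment. An action at $(v,\lambda)$ is *sound* if each of its non-internal answers is either

- a restart whose exit belongs to $Z$, or
- a continuation to some $(u,\lambda')$ with $u\in\mathrm{Solve}(\lambda',k')$, where $k'=k-1$ for a payment and $k'=k$ otherwise.

Consider the offer game whose states and colours are the vertices of $C$. Each sound action at $(v,\lambda)$ gives $v$ the offer $\{(\{u\},u)\mid u\text{ is an internal answer}\}$. The family $\mathcal F$ consists of the sets $S$ that satisfy (P1)–(P3) when $\lambda$ stays constant.

Prover's winning region in this offer game is $\mathrm{Solve}(\lambda,k)$. Indeed, a winning strategy in $\mathrm{Seg}_k$ uses only sound actions as long as the answers are internal, and so it wins the offer game. Conversely, Prover can follow a winning strategy of the offer game until the first non-internal answer. By soundness, she has then either won or reached a configuration from which she wins.

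We apply Lemma 6. Membership in $\mathcal F$ is tested by evaluating circuits. A $\mathrm{Pre}$ test enumerates the actions and their answers one at a time, and checks soundness by recursive calls. Each recursive call changes $(O,C,W,L,s)$ or decreases $k$. The recursion depth is thus at most $2|V|+2n+K+2$. Each level uses polynomial space, with budgets stored in binary. ∎

### 5.3 Decision problems over permissive equilibria

Let $G_O\subseteq R_O$ be the set of restart configurations over $O$ from which Prover wins the certification game. We describe $G_O$ in terms of the sets $G_{O'}$ with $O'\supsetneq O$.

Define an offer game $\mathcal H_O$ with states $R_O$ and colours $V\uplus\mathcal L$. If $y\in R_O$ has fifth component $L$, the *result of the exit* $(C,y)$ is $(C\cup\{L\},y)$. For a set $Z$ of results, let $\widehat Z$ be the set of exits $(C,y)$ such that

- $y\in R_O$ and the result of $(C,y)$ belongs to $Z$, or
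- $y\in G_{O'}$ for some $O'\supsetneq O$.

A set $Z$ is an offer of the state $y$ if Prover wins $\mathrm{Seg}(y,\widehat Z)$. The winning family is
$$\mathcal F_O=\bigl\{D\subseteq V\uplus\mathcal L \ \bigm|\ \text{for all } i\in N,\ D\cap\mathcal L=\{\{i\}\}\text{ implies }\varphi_i(O,D\cap V)=0\bigr\}.$$

**Proposition 9.** *Prover's winning region in $\mathcal H_O$ is $G_O$.*

*Proof.* Consider a play of the certification game that starts in $R_O$ and has infinitely many restarts, all leading to $R_O$. We claim that Prover wins it if and only if the sequence of results of its exits is winning in $\mathcal H_O$.

Conditions (P1) and (P3) hold trivially, since $W$ is emptied infinitely often and $s=0$. We have $O_\infty=O$. Each exit records the vertices of the finite segment that it ends, so $S$ is the set of vertices among the colours that occur infinitely often. Finally, $L$ only grows between restarts. So $i$ belongs to $L$ from some point on exactly when $\{i\}$ is the only colour of $\mathcal L$ that occurs infinitely often. Thus (P2) is the condition defining $\mathcal F_O$, which proves the claim.

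Suppose that Prover wins $\mathcal H_O$ from $y$. In the certification game, she takes the offer $Z$ prescribed by her winning strategy and plays to win $\mathrm{Seg}(y,\widehat Z)$. If no restart occurs, she wins. If a restart leads to some $G_{O'}$ with $O'\supsetneq O$, she switches to a winning strategy from there. Otherwise the result of the exit belongs to $Z$. She treats it as Challenger's choice in $\mathcal H_O$ and repeats the procedure. She wins by prefix-independence if there are finitely many repetitions, and by the claim otherwise.

Conversely, let $\tau$ be a winning strategy from $y\in G_O$ in the certification game. While playing $\mathcal H_O$, Prover maintains a finite play $\beta$ that follows $\tau$ and ends in the current state $y'$. Initially $\beta=y$. She considers all extensions of $\beta$ that follow $\tau$ up to the next restart. She offers the set $Z$ of results of those restarts that lead to $R_O$.

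The remainder of $\tau$ after $\beta$ is winning and visits only winning configurations. It therefore wins $\mathrm{Seg}(y',\widehat Z)$, so $Z$ is indeed an offer. When Challenger picks a result, Prover extends $\beta$ by a segment that produces it. An infinite play of $\mathcal H_O$ thus yields a play that follows $\tau$ and has the same results. By the claim, Prover wins. ∎

**Theorem 10.** *The permissive equilibrium problem is in PSPACE, both for NEs and for SPEs. This holds for objectives given by circuits over $\mathrm{Occ}$ and $\mathrm{Inf}$, for any number of players, and for weights, main thresholds and retaliation thresholds in binary.*

*Proof.* We compute $G_O$ by applying Lemma 6 to $\mathcal H_O$, which has polynomially many states and colours. Every superset of an offer of $\mathcal H_O$ is an offer. Hence $y\in\mathrm{Pre}(Z)$ if and only if Prover wins $\mathrm{Seg}(y,\widehat Z)$, and Proposition 8 decides this.

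A membership test in $\widehat Z$ either uses the description of $Z$ or calls for a set $G_{O'}$ with $O'\supsetneq O$. We recompute that set recursively each time it is needed. This recursion has depth at most $|V|$, and each level uses polynomial space.

Finally, let $Z_0$ be the set of exits $(C,y)$ with $y\in\bigcup_O G_O$. By prefix-independence, Prover wins the certification game from $x_0$ if and only if she wins $\mathrm{Seg}(x_0,Z_0)$. Proposition 8 and Theorem 5 conclude the proof. ∎

The proof also shows that very large finite thresholds are never needed.

**Corollary 11.** *The answer to Problem 1 does not change if every finite threshold larger than $K\cdot w(E)$ is replaced by $K\cdot w(E)$.*

*Proof.* Let $\bar p$ denote a budget $p$ truncated in this way. Suppose that Prover wins $\mathrm{Seg}((\xi,p),Z)$, and take the strategy of Lemma 7. Consider an action it plays at a vertex of $V_i$, where $p_i$ is finite. Challenger could answer with a continuation, so the costs charged to $i$, up to and including this action, sum to at most $\min(p_i,K\cdot w(E))$. The same strategy therefore wins from $(\xi,\bar p)$. The converse implication holds because $\bar p\le p$.

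Now identify the restart configurations for $r$ with those for $\bar r$. By downward induction on $O$ and Proposition 9, the two instances have the same games $\mathcal H_O$ and the same sets $G_O$. Their initial segment games then have the same winner. ∎

For reachability objectives, the problem is tractable in the following cases.

**Theorem 12.** *In reachability games, the permissive equilibrium problem is in P, for NEs and for SPEs, in each of these cases:*

1. *the number of players is fixed, and the thresholds or the weights are in unary;*
2. *there is one player, and all numbers are in binary.*

## 6 Lower bounds for permissive equilibria

In all reductions below, $\mathrm{Win}^{\mathrm s}=\mathrm{Win}^{\mathrm w}=\emptyset$ and the retaliation thresholds are infinite. The lower bounds therefore apply to each of the three problems of [10]. Each reduction builds a permissive SPE from a positive instance, and shows that the existence of a permissive NE within the thresholds makes the instance positive. It thus covers both notions.

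**Theorem 13.** *In reachability games, the permissive equilibrium problem is PSPACE-hard, for NEs and for SPEs, in each of these cases:*

1. *there are two players with a common target, and numbers are in binary;*
2. *the number of players is part of the input, all weights are 1, and all thresholds are $0$ or $\infty$.*

*Proof.* (1) A *subset-sum game* is given by natural numbers $T$ and $\alpha_{j,b}$, for $1\le j\le k$ and $b\in\{0,1\}$. In round $j$, one of $\alpha_{j,0},\alpha_{j,1}$ is chosen, by the universal player if $j$ is odd and by the existential player if $j$ is even. The existential player wins if the chosen numbers sum to $T$. Deciding the winner is PSPACE-complete [8, Lemma 2]. We use the standard encoding of an equality by two upper bounds on complementary costs (compare [6]).

Let $U$ be the maximum of $T$ and all the $\alpha_{j,b}$. The game has vertices $c_1,\dots,c_k$, vertices $y_{j,b}$ and $z_{j,b}$, and two absorbing vertices $\top=c_{k+1}$ and $\bot$. It starts in $c_1$. Player 2 owns the $z_{j,b}$, player 1 owns the other vertices, and $F_1=F_2=\{\top\}$. Besides the two self-loops, the edges are
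$$c_j\to y_{j,b}\to z_{j,b}\to c_{j+1},\qquad y_{j,b}\to\bot,\qquad z_{j,b}\to\bot .$$
We set $w(y_{j,b},\bot)=\alpha_{j,b}$ and $w(z_{j,b},\bot)=U-\alpha_{j,b}$. The edges leaving $c_j$ have weight 0 when $j\le k$ is even. All other edges are *heavy*, with weight $kU+1$. The main thresholds are $m=(T,\,kU-T)$.

Suppose that the existential player wins. Let $\Theta$ block every edge from a vertex $y_{j,b}$ or $z_{j,b}$ to $\bot$, and allow all heavy edges. In even rounds, let it follow a winning strategy in the main tree and choose arbitrarily elsewhere. Histories ending in $\bot$ satisfy (lose), and all others satisfy (win). So $\Theta$ is a permissive SPE, and its main penalties are $T$ and $kU-T$.

Conversely, let $\Theta$ be a permissive NE that meets the thresholds. It blocks no heavy edge in its main tree. Hence, for every $h\in\mathcal T_\Theta$ that does not end in $\bot$, some play of $\mathrm{Out}(h)$ reaches $\top$. If such an $h$ ends in $y_{j,b}$ or $z_{j,b}$, the edge to $\bot$ must be blocked. Otherwise $h$ would have two allowed successors, and $\mathrm{Out}(h)$ would contain both a winning and a losing play, so $h$ would not be stable.

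Every outcome therefore reaches $\top$. The sum $\Sigma$ of the numbers it selects satisfies $\Sigma\le T$ and $kU-\Sigma\le kU-T$, so $\Sigma=T$. The main tree contains both choices in odd rounds and at least one in even rounds. The existential player wins by staying in it.

(2) We adapt the reduction used for generalized reachability games in [9]. Take a quantified Boolean formula in prenex conjunctive normal form, with $k$ variables and $\ell$ clauses. The players are $1,\dots,\ell$ and two further players $\exists$ and $\forall$.

The game starts with a path $d_1\to\dots\to d_\ell\to c_1$. Each $d_j$ belongs to player $j$ and has a second edge to an absorbing vertex $\top$. For $j\le k$, the vertex $c_j$ belongs to $\exists$ or $\forall$ according to the $j$-th quantifier. Its two successors are the literals of the $j$-th variable, and both lead to $c_{j+1}$. The vertex $c_{k+1}$ is absorbing. Player $\forall$ owns the literals and the absorbing vertices.

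The target of player $j$ consists of $\top$ and the literals of clause $j$. The targets of $\exists$ and $\forall$ are empty. All weights are 1. The main threshold of $\exists$ is $\infty$, and the other main thresholds are 0.

If the formula is true, let $\exists$ follow a strategy witnessing this, and let the other players allow everything. The histories $d_1\cdots d_j$ satisfy (win), and all others satisfy (lose). This is a permissive SPE that meets the thresholds.

Conversely, in a permissive NE that meets the thresholds, only $\exists$ blocks edges in the main tree. The history $d_1\cdots d_j$ thus belongs to the main tree, has two allowed successors, and extends to an outcome won by player $j$. It can only be stable through (win). Every outcome through $c_1$ therefore satisfies every clause. Since all choices of $\forall$ are allowed, the formula is true. ∎

In the first reduction, every play ends in $\top$ or $\bot$. So the problem is also PSPACE-complete for two players with safety, Büchi, co-Büchi, parity, Rabin, Streett or Muller objectives.

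We finish with *shortest-path games*, another extension proposed in [10]. Each edge has, besides its weight, a *length* in $\mathbb N$ written in binary. Player $i$ minimizes the total length travelled until the first visit to $F_i$, which is $\infty$ if $F_i$ is never visited. A deviation is profitable if it strictly decreases this quantity. Permissive equilibria and penalties are defined as before.

**Proposition 14.** *In two-player shortest-path games with binary lengths, the existence of a permissive NE (or SPE) within given penalty thresholds is EXPTIME-hard, even with unit weights and thresholds in $\{0,\infty\}$.*

*Proof.* A *countdown game* has a finite set of states, transitions $(q,d,q')$ with positive integers $d$ in binary, an initial state $q_0$, and an initial counter value $T$ in binary. In state $q$, the first player picks a number $d$ that labels a transition from $q$ and does not exceed the counter. The opponent picks a transition $(q,d,q')$. The state becomes $q'$ and the counter decreases by $d$. The first player wins if the counter reaches 0. Deciding the winner is EXPTIME-complete [12, Theorem 4.5].

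Player 2 owns the states $q$. Player 1 owns $v_0$, an absorbing vertex $\top$, and the pairs $(q,d)$ that occur in transitions. The edge $v_0\to\top$ has length $T$, and each edge $q\to(q,d)$ has length $d$. The edges $v_0\to q_0$, $q\to\top$ for each state $q$, and $(q,d)\to q'$ for each transition $(q,d,q')$ have length 0. Let $F_1=\{\top\}$, $F_2=\emptyset$ and $m=(0,\infty)$. Player 2 never has a profitable deviation.

Suppose that the first player wins the countdown game. Let player 1 allow everything. Let player 2 follow a winning strategy, and move to $\top$ when the counter is 0 or the play has left the main tree. From any history, all plays in which player 2 obeys have the same total length up to $\top$. So this is a permissive SPE, and it meets the thresholds.

Conversely, take a permissive NE that meets the thresholds. Player 1 blocks nothing in the main tree. Let $\rho$ be an outcome that begins with $v_0q_0$. Choose two consistent profiles that follow $\rho$ after $v_0q_0$ and differ only at $v_0$. Both are NEs, so $\rho$ reaches $\top$ with total length exactly $T$. The first player thus wins the countdown game by staying in the main tree. ∎

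## 7 Conclusion

The existence of a permissive NE or SPE with bounded penalties is PSPACE-complete with binary thresholds, which answers the question of [10]. The upper bound covers retaliation thresholds and all objectives given by circuits over the vertices visited at least once and infinitely often. For reachability games with a fixed number of at least two players, the encoding does matter: the problem is in P with unary thresholds and PSPACE-complete with binary numbers.

For shortest-path games we have proved only a lower bound, and their exact complexity remains open. Mean-payoff, discounted and timed games are also outside the scope of our algorithm.

## A Proofs of Section 5: Computation of permissive equilibria

### A.1 Proof of Lemma 6

For $B\subseteq\Gamma$ and a set $Z$ of results, let $H(B,Z)$ be the offer game stopped at the first result $(D,q)$ with $D\not\subseteq B$. In that event, Prover wins exactly when $(D,q)\in Z$. This is a finite Muller game, so it is determined [13, 14]. Let $\mathrm{Sol}(B,Z)$ be Prover's winning region. We want to compute $\mathrm{Sol}(\Gamma,\emptyset)$. Since every result has a non-empty set of colours, $\mathrm{Sol}(\emptyset,Z)=\mathrm{Pre}(Z)$.

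For $X\subseteq Q$, define the set of results
$$Z[B,X]=\{(D,q)\in Z\mid D\not\subseteq B\}\ \cup\ \{(D,q)\mid \emptyset\neq D\subseteq B,\ q\in X\}.$$
Writing $\nu$ and $\mu$ for greatest and least fixpoints, we claim that for $B\ne\emptyset$,
$$\mathrm{Sol}(B,Z)=\begin{cases}\nu X.\ \bigcap_{d\in B}\mathrm{Sol}(B\setminus\{d\},Z[B,X])&\text{if }B\in\mathcal F,\\[4pt] \mu X.\ \bigcup_{d\in B}\mathrm{Sol}(B\setminus\{d\},Z[B,X])&\text{otherwise.}\end{cases}$$

Let $P$ be Prover if $B\in\mathcal F$, and Challenger otherwise. For $Y\subseteq Q$ and $d\in B$, let $H_d(Y)$ be the game $H(B,Z)$, further stopped at the first result $(D,q)$ with $d\in D\subseteq B$. In that event, $P$ wins exactly when $q\in Y$. Let $f(Y)$ be the set of states from which $P$ wins $H_d(Y)$ for every $d\in B$. The map $f$ is monotone.

Let $Y^*$ be the winning region of $P$ in $H(B,Z)$. A winning strategy stays in $Y^*$ as long as $H(B,Z)$ has not stopped, so $Y^*\subseteq f(Y^*)$.

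Conversely, suppose that $Y\subseteq f(Y)$. Starting in $Y$, player $P$ runs through the colours $d\in B$ cyclically. For the current $d$, $P$ follows a winning strategy of $H_d(Y)$. When a result with $d\in D\subseteq B$ occurs, the new state is in $Y$, and $P$ passes to the next colour. If this happens infinitely often, the colours seen infinitely often are exactly those of $B$, and $P$ wins. Otherwise the play ends with, or stays forever in, a play of one game $H_d(Y)$ that $P$ wins, and $P$ wins $H(B,Z)$ as well. Hence $Y\subseteq Y^*$.

It follows that $Y^*$ is the greatest fixpoint of $f$. If $P$ is Prover, then $H_d(Y)=H(B\setminus\{d\},Z[B,Y])$, which gives the first formula. If $P$ is Challenger, then $H_d(Y)=H(B\setminus\{d\},Z[B,Q\setminus Y])$. Determinacy and complementation give the second formula.

We evaluate the formulas recursively, computing each fixpoint by iteration. The recursion has at most $|\Gamma|+1$ levels. Each level stores $B$, $d$ and a constant number of subsets of $Q$. At the bottom, the current set $Z$ is described by the pairs $(B_0,X_0),\dots,(B_k,X_k)$ on the stack, where $\Gamma=B_0\supsetneq\dots\supsetneq B_k$. A result $(D,q)$ belongs to $Z$ exactly when $q\in X_j$ for the largest $j$ such that $D\subseteq B_j$. ∎

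### A.2 Proof of Theorem 12

**Fixed number of players.** By Corollary 11, we may assume that all finite thresholds are at most some $M$ that is polynomial in the size of the input.

We make two changes to the certification game. First, we erase $C$ and replace $O$ by $I=\{i\mid O\cap F_i\neq\emptyset\}$. This keeps all the information used by the rules and by (P1)–(P3). Second, when $p_i$ is finite, Prover also names an amount $c$ with $\mathrm{cost}(v,A)\le c\le p_i$, and a continuation subtracts $c$ from $p_i$. The winner is unchanged: paying the exact cost remains possible, and overpaying can be simulated in the original game with a fictitious budget. There are now at most $3\,|V|\,8^n(M+2)^n$ configurations.

Call a configuration *accepting* if $W\subseteq I$, $L\cap I=\emptyset$, and $s=2$ implies $\mathrm{Win}^{\mathrm w}\subseteq I$. Since $I$ only grows, a play with infinitely many accepting configurations satisfies (P1)–(P3).

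Conversely, consider a play that follows a winning strategy. It never reaches a configuration with $L\cap I\ne\emptyset$, since Challenger could then choose continuations forever and violate (P2). So each of its restarts leads to an accepting configuration. If it has finitely many restarts, then $(I,W,L,s)$ is eventually constant, and its final value is accepting by (P1)–(P3). Prover therefore wins if and only if she can force infinitely many visits to accepting configurations.

This is a Büchi game. The usual nested fixpoint solves it with polynomially many tests of the following form: given a configuration and a set $X$ of configurations, does Prover have an action all of whose answers lead to $X$?

To perform such a test, enumerate $a$, $t$ and, if $p_i$ is finite, $c$. Once these are fixed, the configurations reached by a continuation to $u$ and by a restart at $u$ do not depend on $A$. If $t=\text{single}$, take $A=\{a\}$. Otherwise, let $A$ be the set of all successors whose continuation leads to $X$. Check that this gives a legal action whose answers all lead to $X$. If any set $A'$ passes this check, then so does $A$, because $A\supseteq A'$ has no greater cost and causes no additional restarts. Each test thus takes polynomial time.

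**One player.** Let $F$ be the target, and let $R$ be the set of vertices from which $F$ is reachable. If $v_0\in F$ or $v_0\notin R$, then all plays are won or all plays are lost. Allowing everything gives a permissive SPE with zero penalties, and the answer is immediate. Assume from now on that $v_0\in R\setminus F$.

Call a history *open* if it avoids $F$ and ends in $R$. Every prefix of an open history is open. With one player, $\Theta$ is a permissive NE exactly when all its outcomes visit $F$. It is a permissive SPE exactly when all plays of $\mathrm{Out}(h)$ visit $F$, for every open $h$. In both cases the strong and weak winning constraints hold automatically.

For $v\in R$, let $\mathrm{val}(v)$ be the least main penalty of a multi-strategy from $v$ whose outcomes all visit $F$. This is the optimal penalty in a reachability game, which is computable in polynomial time [2]. For NEs, the instance is positive if and only if $\mathrm{val}(v_0)\le m_1$, since everything can be allowed outside the main tree.

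For SPEs, call a vertex *costly* if some finite path from it avoids $F$ and ends in a vertex $v\in R$ with $\mathrm{val}(v)>r_1$. We claim that the instance is positive if and only if some multi-strategy

1. has only winning outcomes and main penalty at most $m_1$, and
2. blocks no edge into a costly vertex at a history of its main tree that avoids $F$.

The first condition is clearly necessary. If the second fails, some open history outside the main tree ends in a vertex $v$ with $\mathrm{val}(v)>r_1$. A permissive SPE then has retaliation penalty greater than $r_1$.

Conversely, take a multi-strategy satisfying both conditions, and keep its main tree. After each blocked step that yields an open history $hu$, start afresh with an optimal multi-strategy from $u$. After any other blocked step, allow everything. All plays of $\mathrm{Out}(h)$ then visit $F$ for every open $h$, so this is a permissive SPE. By the second condition, every open history outside the main tree ends in a vertex of value at most $r_1$. The retaliation penalty is therefore at most $r_1$, which proves the claim.

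To test the two conditions, first compute the costly vertices. If $m_1=\infty$, then replace $m_1$ and all weights by 0. Next, give weight $m_1+1$ to every edge into a costly vertex. Nothing needs to be blocked once $F$ has been visited. Hence the two conditions can be met exactly when $\mathrm{val}(v_0)\le m_1$ for the new weights. ∎
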